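# TOLL: Exact Algorithms and Approximation Schemes for Minimum Watch Time in Reliable Video Grounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A video grounder can be calibrated to return footage that contains, with a prescribed probability, a clip matching the requested moment at a given intersection-over-union (IoU). We study the smallest mean watch time of any rule with this guarantee, for queries with one annotated moment.

We introduce `TOLL`, which charges one price for a miss on every input and calibrates that price on $n$ examples. Its coverage holds for every grounder. When the grounder's probabilities are correct, with high probability it comes within a factor $1+\epsilon$ of the best possible rule at a success rate higher by $\tilde O(n^{-1/2})$. We also bound the effect of model error.

The method rests on three algorithms. The first finds the shortest watched region exactly, in polynomial time, at every temporal IoU threshold. For each fixed threshold, the second is an approximation scheme for boxes of bounded aspect ratio in any fixed dimension, where exact optimization is NP-hard already in the plane. Under the same conditions, the third is an approximation scheme for the best viewing order of a person who stops at the first match.

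Finally, we remove the accuracy assumption for grounders that output a single span or box. We compete with every translation- and scale-equivariant post-processing of that answer, at a slightly higher success rate. For fixed accuracy, the required sample size is linear in the ratio of the optimal region's size to the size of a small target, and this dependence is necessary.

## 1. Introduction

A person searching a video needs only one good clip of the event. Asgarov et al. [1] made this into a prediction problem: return little footage, subject to a guarantee that it contains a clip whose temporal IoU with the true moment is at least $\tau$. Their method, `CAPTURE`, computes the shortest region that the grounder considers reliable, called the *anchor*, and then calibrates it.

Their analysis leaves four questions open:

1. The exact anchor algorithm needs $\tau\ge1/2$, and it applies only to intervals.
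2. The benchmark must succeed equally often on every input, although the guarantee is an average over inputs. This benchmark can watch arbitrarily more than is necessary (Section 5).
3. The whole region is charged, although a real viewer stops on finding the clip.
4. The watch-time bound needs a level of model accuracy that, as the authors report, current grounders do not reach.

We ask *whether an efficient, calibrated procedure can watch as little as the best rule of any kind.*

Our starting point is that a constraint on average success can be replaced by a price. Charging $\lambda$ seconds for a miss gives a separate optimization problem on each input, and the main work is to solve it.

On a timeline, the longest watched segment splits this problem into two independent parts, whatever $\tau$ is. In higher dimension we use a tree of slightly overlapping windows. The overlap keeps every target intact, and its cost does not accumulate over scales, so the approximation loses neither IoU nor success probability. The same tree can optimize several nested regions together, which lets us optimize viewing orders.

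Our contributions are as follows. All concern one annotated moment per query.

- **Optimal mean watch time (Theorem 1).** `TOLL` has distribution-free coverage. With correct model probabilities, it is within a factor $1+\epsilon$ of every rule with a slightly higher success rate. This holds whether the viewer watches everything or stops early, for intervals and for boxes satisfying a shape condition.
- **Algorithms (Theorems 2 and 3).** We compute temporal anchors exactly for every $\tau\in(0,1]$. For fixed $\tau$ and dimension, under the shape condition, we give approximation schemes for regions and for viewing orders. Exact planar anchors are NP-hard for each $\tau\in[1/2,1)$.
- **Optimality without model accuracy (Theorem 5).** For single-answer grounders, we compete with all equivariant post-processings, with no restriction on the number or shape of their pieces. The sample size is linear in the relative size of the optimal region, with a matching lower bound. The running time is polynomial for intervals and exponential in the sample size for boxes.

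## 2. Related work

`COVER` [2] calibrates regions that contain the entire moment. `CAPTURE` [1] introduces the matching guarantee and gives an $O(T^3)$ anchor algorithm for $\tau\ge1/2$ on a video of $T$ seconds. Gao et al. [3] show that unrestricted volume optimality is impossible for point labels, and compete instead with unions of $k$ intervals.

Pricing a miss is the classical route to small prediction sets [4]. When success means containing a set-valued label, the priced problem is a minimum cut and its solutions are nested [5]. Matching adds a choice of clip, so that reduction does not apply. We calibrate by simultaneous testing, in the manner of [6], which needs no nesting.

Our algorithms use ideas from scheduling and geometry. Matching *all* of a list of intervals is busy-time scheduling with unbounded capacity, which Khandekar et al. [7] solve by splitting at a longest job. Theorem 2 adapts that idea to weighted targets that may be missed.

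Shifted grids go back to Hochbaum and Maass [8] and Arora [9], and our deterministic shifts follow Chan [10]. Bhore et al. [11] use shifted quadtrees to *maximize* the volume of a union of fat objects. Here the union is minimized, its pieces can move within their targets, and the success constraint must be met exactly.

The stopping viewer poses a variant of min-sum set cover, whose general form cannot be approximated within a factor below 4 unless P = NP [12]. We use the restart argument of Sitters [13]. Theorem 5 combines standard margin bounds [14] with an estimate of Solyanik from harmonic analysis [15, 16].

## 3. Setting

**Grounding in time and space.** The domain $V\subseteq[0,T)^d$ is a box with integer corners, and $T$ is a power of two. Temporal grounding is the case $d=1$. All boxes are axis-parallel. Except in Theorem 5, they are half-open and have integer corners. We write $|\cdot|$ for volume and $y_i$ for the $i$-th side of a box $y$.

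An input $X$ and its target box $Y\subseteq V$ have joint law $P$. A frozen grounder supplies probabilities $Q(y\mid x)$, of which at most $N$ are nonzero for each $x$. Running times count arithmetic operations.

**Coverage and watch duration.** A *region* is a union of unit cells of $V$. It *matches* $y$ if it contains a box $s$ with $|s\cap y|/|s\cup y|\ge\tau$. Replacing $s$ by $s\cap y$, we may assume that

$$s\subseteq y,\qquad |s|\ge\tau|y|,\qquad\text{and hence}\qquad |s_i|\ge\tau|y_i|\ \text{ for every } i. \tag{1}$$

We call such a box a *witness*. There are two kinds of viewer.

- The *full viewer* receives a region $\pi$ and pays $|\pi|$, as in [1].
- The *stopping viewer* receives a list $\pi$ of distinct cells. The cost is the length of the first prefix that matches $Y$, or $|\pi|$ if there is none.

In both cases we call $\pi$ a *plan*. It *misses* $Y$ if the union of its cells does not match $Y$.

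**Optimal watch duration.** A *rule* $A$ maps inputs to plans, possibly at random. Let $W(A)$ be its mean cost and $M(A)$ its miss probability under $P$. Our benchmark is

$$W^\star(\alpha)=\inf\{W(A): M(A)\le\alpha\}.$$

The infimum includes rules that know $P$ and use unlimited computation.

## 4. Method and guarantees

### 4.1 `TOLL`: algorithm and design intuition

Fix an input $x$. Let $t(\pi)$ and $\mu(\pi)$ be the mean cost and the miss probability of a plan under $Q(\cdot\mid x)$. The *price problem* at price $\lambda$ asks for a plan $\pi$ with

$$t(\pi)+\lambda\mu(\pi)\le(1+\epsilon)\,t(\sigma)+\lambda\mu(\sigma)\quad\text{for every plan }\sigma. \tag{2}$$

The factor $1+\epsilon$ does not multiply the penalty. This matters because the penalty can be far larger than the watch time.

For the stopping viewer we use a version with a *cap* $B$. It requires $|\pi|\le4B$, and it requires (2) only for $|\sigma|\le B$.

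To allow for imprecise boundaries, the user chooses $\rho\in(0,1]$. Put

$$c=1+\frac{2(1-\rho)}{\rho\tau},\qquad \Gamma=c^d.$$

The *enlargement* $R^+$ of a region $R$ consists of the cells of $V$ that lie in the concentric $c$-fold dilate of some box contained in $R$. For a list $\pi$, the list $\pi^+$ goes through the enlargements of the successive prefixes of $\pi$, skipping repeated cells. When $\rho=1$, enlargement does nothing.

**Algorithm 1 (`TOLL`).** The inputs are $n$ calibration pairs, $Q$, $\tau$, $\alpha$, $\epsilon$ and $\rho$.

1. Put $\lambda_j=(1+\epsilon)^j$. Let $J\ge0$ be least with $\lambda_J\ge n|V|$.
2. For $0\le j\le J$, let $A_j$ be the rule that solves (2) at price $\lambda_j/\Gamma$ and enlarges the result. For the stopping viewer, use the cap $\Gamma\lambda_j/\epsilon$.
3. Let $A_{-1}$ return nothing and let $A_{J+1}$ return all of $V$.
4. Put $\gamma_n=\sqrt{\log(2n(J+1))/(2n)}$ and $a=\alpha-\gamma_n-1/n$. If $a<0$, return $A_{J+1}$.
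5. Otherwise, find the least $j$ for which $A_j$ has empirical miss rate at most $a$. Return the mixture $\hat A$ of $A_{j-1}$ and $A_j$ whose empirical miss rate equals $a$.

### 4.2 Analysis

**Assumption 1 (Sampling).** The calibration pairs and the test pair are independent draws from $P$. The grounder and all parameters are chosen beforehand.

**Assumption 2 (Shapes).** We are given distinct vectors $h_0\ge h_1\ge\dots\ge h_L$, ordered coordinatewise, whose entries are powers of two in $[1,T]$. Each box $y$ with positive model probability has a *level* $k$ such that $h_{k,i}/\Delta\le|y_i|\le h_{k,i}$ for all $i$.

**Assumption 3 (Model error).** There is a random box $Y'$, jointly distributed with $(X,Y)$, whose law given $X$ is $Q(\cdot\mid X)$ and which satisfies $\Pr(\operatorname{IoU}(Y,Y')<\rho)\le\beta$.

Assumption 2 always holds for intervals, with $\Delta=2$. It holds for boxes of any size whose aspect ratio is at most $\Delta/2$. It also holds for space-time boxes of any duration whose spatial sides are at least a fixed fraction of the frame.

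Assumption 3 separates imprecise boundaries, measured by $\rho$, from misplaced probability, measured by $\beta$. A correct grounder has $\rho=1$ and $\beta=0$. We assume no optimization oracle.

**Theorem 1 (Coverage and optimal mean watch time).** *Let $\tau,\epsilon,\rho\in(0,1]$ and $\alpha\in(0,1)$, and suppose Assumptions 1 and 2 hold. For either viewer, `TOLL` matches the test target with probability at least $1-\alpha$.*

*Suppose Assumption 3 also holds. Put $\beta'=2\beta$ for the full viewer and $\beta'=8\Gamma^2\beta/\epsilon$ for the stopping viewer. If $\alpha'=\alpha-\beta'-2\gamma_n-2/n$ is nonnegative, then with probability at least $1-1/n$ over the calibration data,*

$$W(\hat A)\le(1+\epsilon)^3\,\Gamma^2\,W^\star(\alpha').$$

*For fixed $d,\tau,\Delta,\epsilon$, the running time is polynomial in $n$ and $T$. For the full viewer with $d=1$, it is polynomial in $n$, $T$ and $1/\epsilon$, uniformly in $\tau$.*

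In the setting of [1] with a correct grounder, we may take $\epsilon=1/n$. The bound becomes

$$W(\hat A)\le\Bigl(1+O\bigl(\tfrac1n\bigr)\Bigr)\,W^\star\!\left(\alpha-O\Bigl(\sqrt{\tfrac{\log n+\log\log T}{n}}\Bigr)\right).$$

The next two theorems supply Step 2 of the algorithm. They also solve the *anchor problem* of [1], which is to minimize $|R|$ subject to $\mu(R)\le1-q$.

**Theorem 2 (Exact optimization at every temporal threshold).** *Let $d=1$ and $\tau\in(0,1]$. The full viewer's price problem can be solved with $\epsilon=0$ in time $O(T^4)$. The anchor problem can be solved exactly, for all $q$ at once, in time $O(T^6)$. The constants do not depend on $\tau$.*

**Theorem 3 (Approximation schemes).** *Fix $d,\tau,\Delta$ and $\epsilon\in(0,1]$, and suppose Assumption 2 holds. There are deterministic algorithms that*

*(a) solve the full viewer's price problem in time $O(N\log^2T)$, returning a union of boxes;*

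*(b) find, in time polynomial in $T$, a region with $\mu(R)\le1-q$ whose volume is at most $1+\epsilon$ times the minimum;*

*(c) solve the stopping viewer's price problem, with any cap, in time polynomial in $T$.*

Approximation is unavoidable in the plane unless P = NP, even at the thresholds that [1] handles exactly on a line.

**Proposition 4 (Hardness).** *For each fixed $\tau\in[1/2,1)$, the exact anchor problem with $d=2$ is NP-hard, even for $q=1$ and boxes of bounded size.*

**Removing the accuracy assumption.** Many grounders and detectors return one box $b(x)$ and no probabilities. We now allow real coordinates and use open boxes. Let $\phi_x$ be the coordinatewise increasing affine map from $(0,1)^d$ onto $b(x)$.

Every deterministic post-processing of $b(x)$ that commutes with translations and axis scalings has the form $\phi_x(S)$ for a fixed template $S\subseteq\mathbb R^d$. For example, widening an interval in proportion to its length is the template $(-u,1+u)$. The mean volume of such a rule, before clipping to the video, is $|S|\cdot\mathbb E|b(X)|$. It succeeds exactly when $S$ matches $Z=\phi_X^{-1}(Y)$.

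So it suffices to learn the best template for the unknown law $D$ of $Z$. Define

$$\operatorname{OPT}_D(\alpha)=\inf\{|S|: S\text{ open},\ \Pr_{Z\sim D}(S\text{ matches }Z)\ge1-\alpha\}.$$

Restricting to open sets loses nothing, since witnesses are open.

**Theorem 5 (Unrestricted templates from samples).** *Fix $d$ and $\tau,\epsilon\in(0,1]$. There is a constant $C=C(d,\tau,\epsilon)$ such that, for $\alpha\in(0,1)$ and $0<\delta\le\alpha/6$, a procedure using $2n$ independent samples from $D$ returns a set $\hat S$ with the following properties.*

*(a) For every $D$, the set $\hat S$ matches a fresh sample with probability at least $1-\alpha$.*

*(b) Suppose $\Pr(|Z|<v)\le\delta$ for some $v>0$, and put $\kappa=\operatorname{OPT}_D(\alpha-6\delta)/v$. If $n\ge C\kappa/\delta^2$, then with probability at least $1-4e^{-n\delta^2/2}$,*

$$|\hat S|\le(1+\epsilon)\operatorname{OPT}_D(\alpha-6\delta).$$

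*The procedure does not need to know $v$ or $\kappa$. It computes a description of $\hat S$ in time polynomial in $n$ when $d=1$, and in time $2^{O(n)}$ otherwise.*

*(c) Conversely, let $k$ be a positive integer, and let a procedure satisfy (a) using fewer than $(1-\alpha)k$ samples. Its expected volume is unbounded over distributions on unit cubes with $\operatorname{OPT}_D(0)\le k$.*

Theorem 5 has no shape assumption and no dependence on $T$. Point labels correspond to $v\to0$, where part (c) agrees with the impossibility result of [3].

The theorem also applies to $D=Q(\cdot\mid x)$. A nearly shortest anchor for a long video, in continuous time and with slack $6\delta$ in success probability, can therefore be built from $O(\kappa/\delta^2)$ sampled answers without scoring all spans.

## 5. Examples

Two examples with $\tau=1/2$ show how Theorem 1 differs from the bound in [1].

**The benchmark.** Let $\alpha=0.2$ and let the grounder be correct. On 85% of inputs, the moment is a known two-second span. On the rest, it is uniform over $T/2$ disjoint two-second spans.

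The per-input oracle of [1] watches at least $0.15\cdot0.8\cdot T/2=0.06\,T$ seconds on average. In contrast, $W^\star(0.15)<1$. Once $2\gamma_n+2/n\le0.05$, `TOLL` with high probability watches fewer than $(1+\epsilon)^3$ seconds on average. It achieves this by giving up on hard inputs, which marginal coverage permits.

**Boundary error.** Suppose the grounder is certain of $[0,100)$, while the moment is $[1,101)$. The region $[0,50)$ matches the first span and misses the second. The overestimation error of [1] is therefore 1, and its watch-time bound does not apply. Assumption 3 holds with $\beta=0$ and $\rho=99/101$, which gives $\Gamma^2<1.17$.

## 6. Limitations and conclusion

**Limitations.** We report no experiments, and the constants in Theorems 3 and 5 are large. For temporal anchors with $\tau\ge1/2$, the algorithm of [1] is faster than ours. The stopping viewer pays nothing for seeking and recognizes a clip once all of its cells have been seen.

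We do not obtain a polynomial-time scheme for boxes of arbitrary shapes. The single-moment restriction is essential for Theorem 2: if either of two one-second moments counts as success, the anchor problem contains vertex cover.

**Conclusion.** With an accurate grounder, the minimum mean watch time can be approached in polynomial time, and coverage survives when the grounder is wrong. This holds at each IoU threshold, for intervals and boxes of bounded aspect ratio, and for viewers who stop early. For a single-answer grounder, the best equivariant use of its answer can be learned without assuming that the answer is accurate.

---

# Supplementary Material

## A. Two geometric lemmas

The first lemma is folklore.

**Lemma S1.** *Dilating each box of a finite family about its center by a factor $c\ge1$ multiplies the volume of the union by at most $c^d$.*

*Proof.* On a line, each interval lies in a component of the union, and its dilate lies in the dilate of that component. So the total length grows by a factor of at most $c$. In $\mathbb R^d$, dilate one coordinate at a time and apply this bound on every line parallel to that axis. ∎

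**Lemma S2.** *We have $|R^+|\le\Gamma|R|$. Suppose $\operatorname{IoU}(y,y')\ge\rho$. If a plan $\pi$ matches $y$, then $\pi^+$ matches $y'$. For either viewer, the cost of $\pi^+$ on $y'$ is at most $\Gamma$ times the cost of $\pi$ on $y$.*

*Proof.* The volume bound is Lemma S1.

Each pair of sides $y_i,y_i'$ has IoU at least $\rho$. Indeed, every factor in

$$\frac1{\operatorname{IoU}(y,y')}=\prod_i\frac{|y_i|}{|y_i\cap y_i'|}+\prod_i\frac{|y_i'|}{|y_i\cap y_i'|}-1$$

is at least 1, so keeping only coordinate $i$ cannot increase the right side. Corresponding endpoints of $y_i$ and $y_i'$ therefore differ by at most an integer $D_i\le(1/\rho-1)|y_i|$.

Let $s\subseteq R$ be a witness for $y$. The coordinatewise increasing affine map from $y$ onto $y'$ moves coordinate $i$ by at most $D_i$. The smallest integer box containing the image of $s$ is a witness for $y'$. It extends beyond $s_i$ by at most $D_i$ at each end, and $D_i\le(c-1)|s_i|/2$ by (1). So it lies in $R^+$.

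For the stopping viewer, apply these facts to each prefix of $\pi$. If no prefix matches $y$, use $|\pi^+|\le\Gamma|\pi|$. ∎

## B. Proof of Theorem 2

For a target $y$ with endpoints $l<r$, put $p_y=\tau(r-l)$, $u_y=r-p_y$ and $v_y=l+p_y$. A segment with endpoints $u<v$ matches $y$ exactly when $\min(v,r)-\max(u,l)\ge p_y$. This is equivalent to

$$v-u\ge p_y,\qquad u\le u_y,\qquad v\ge v_y. \tag{3}$$

A region matches $y$ exactly when one of its maximal segments does. Conversely, the union of a family of segments is no longer than their total length, and it matches every target that they match. We may therefore optimize over families of segments, paying their total length.

Let $\mathcal S$ be the finite set of allowed segments, here all integer segments. For a length $\ell$ occurring in $\mathcal S$, let $\ell^-$ be the next smaller such length, or 0 if there is none. Define

$$\mathcal Y(a,b,\ell)=\{y: v_y>a,\ u_y<b,\ p_y\le\ell\}.$$

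Let $\mathcal F(a,b,\ell)$ be the set of pairs $(w,z)$ for which some family of allowed segments, each of length at most $\ell$, has total length at most $w$ and misses probability at most $z$ within $\mathcal Y(a,b,\ell)$. Then $\mathcal F(a,b,0)=[0,\infty)^2$.

**Lemma S3.** *$\mathcal F(a,b,\ell)$ is the union of the set*

$$\mathcal F(a,b,\ell^-)+\bigl(0,\ Q\{y\in\mathcal Y(a,b,\ell):p_y>\ell^-\}\bigr) \tag{4}$$

*and the sets*

$$(\ell,0)+\mathcal F(a,u,\ell)+\mathcal F(v,b,\ell), \tag{5}$$

*taken over allowed segments of length $\ell$ whose endpoints satisfy $u<b$ and $v>a$.*

*Proof.* Fix a segment as in (5). By (3), the targets of $\mathcal Y(a,b,\ell)$ that it misses form $\mathcal Y(a,u,\ell)\cup\mathcal Y(v,b,\ell)$.

These two sets are disjoint. A common target would have $v_y-u_y>\ell$, whereas $v_y-u_y=2p_y-|y|\le p_y\le\ell$.

Moreover, no segment of length at most $\ell$ matches a target from each set. By (3), it would have to start before $u$ and end after $v$.

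Each pair in (4) or (5) is achieved by combining the corresponding families. For the converse, take any family and discard the segments that match nothing in $\mathcal Y(a,b,\ell)$.

If no remaining segment has length $\ell$, then all targets with $p_y>\ell^-$ are missed, and the pair lies in (4).

Otherwise, choose a segment of length $\ell$. It matches some $y\in\mathcal Y(a,b,\ell)$, so $u\le u_y<b$ and $v\ge v_y>a$. Each other segment is useful to at most one of the two sets above. Splitting the family accordingly puts the pair in (5). ∎

Every recursive call decreases $\ell$, decreases $b$ or increases $a$, so the recursion terminates. It starts at $a=-\infty$, $b=+\infty$ and the largest length. On the grid there are $O(T^3)$ states with $O(T)$ choices each. Prefix sums tabulate the probabilities in (4) in time $O(T^3)$.

For the price problem, store the minimum of $w+\lambda z$ at each state. This takes time $O(T^4)$. For anchors, store the least $z$ for each $w\in\{0,\dots,T\}$. Each sum (5) then takes time $O(T^2)$, for a total of $O(T^6)$. Backtracking recovers the segments. ∎

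**Real endpoints.** Theorem 5 needs the shortest set matching a prescribed number of $n$ real intervals. By (3), a segment matching a nonempty set $G$ of targets can be replaced, at no greater length, by the one with

$$u=\min_{y\in G}u_y,\qquad v=\max\Bigl(\max_{y\in G}v_y,\ u+\max_{y\in G}p_y\Bigr).$$

There are at most $2n^2$ such segments. Take them as $\mathcal S$, and store the least length for each number of missed targets. Lemma S3 then gives an algorithm polynomial in $n$.

## C. Proof of Theorem 3

### C.1 A tree of overlapping windows

Let $m$ be a large power of two, to be fixed below. We use the $m-1$ shifts

$$z_j=\lfloor jmT/(m-1)\rfloor,\qquad j=0,\dots,m-2.$$

For each shift and each level $k$, define the following objects.

- The *tiles* form the grid with side lengths $mh_{k,i}$ and a vertex at $(z_j,\dots,z_j)$. A tile of level $k\ge1$ lies in a unique tile of level $k-1$, its *parent*.
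- The *window* of a tile extends it by $h_{k,i}$ at the upper end of each coordinate $i$. Each window lies in its parent's window.
- The *pixels* form the unshifted grid with side lengths $\max(1,h_{k,i}/m)$. Each pixel is a union of pixels of any later level.
- A *bitmap* of a tile is the intersection of $V$, the tile's window and a union of level-$k$ pixels.

A window meets at most $(m^2+m+1)^d$ pixels, so each tile has a bounded number of bitmaps.

Assign each target to the tile of its level that contains its lower corner. By Assumption 2, the whole target lies in that tile's window.

A *labeling* gives each tile $e$ a bitmap $B_e$ that contains the part of its parent's bitmap lying in the window of $e$. Its *charge* is

$$\sum_e|B_e\setminus B_{\operatorname{parent}(e)}|,$$

where tiles of level 0 have an empty parent bitmap. The labeling *credits* a target if the bitmap of its assigned tile matches it.

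The region $\bigcup_eB_e$ matches every credited target. Its volume is at most the charge, because each of its cells is charged at the first level where it appears.

**Lemma S4.** *Fix $K\ge1$ and $\eta>0$. There is $m=m(d,\tau,\Delta,K,\eta)$ with the following property. For any regions $S^1\subseteq\dots\subseteq S^K$, some shift admits $K$ labelings, nested at every tile, such that the $i$-th has charge at most $(1+\eta)|S^i|$ and credits every target matched by $S^i$.*

*Proof.* First consider one region $S$. Call a box $s\subseteq S$ *$k$-thick* if $|s_i|\ge\tau h_{k,i}/\Delta$ for all $i$. Let $S_k$ be the part of $V$ covered, for some $l\le k$, by a level-$l$ pixel that meets an $l$-thick box. Put $S_{-1}=\emptyset$.

Label each level-$k$ tile with the intersection of $S_k$ and its window. This is a labeling, and it is monotone in $S$. A witness for a level-$k$ target is $k$-thick by (1). Hence every target matched by $S$ is credited.

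Rounding a $k$-thick box out to level-$k$ pixels extends its $i$-th side by at most $h_{k,i}/m$ at each end. Lemma S1 gives

$$|S_L|\le\Bigl(1+\frac{2\Delta}{\tau m}\Bigr)^d|S|. \tag{6}$$

Since each window lies in its parent's window, a level-$k$ tile is charged exactly for the part of $S_k\setminus S_{k-1}$ in its window. Each cell of $S_L$ is therefore charged *at one level only*, once for each window of that level containing it. This level does not depend on the shift.

Fix a cell, its level $k$ and a coordinate $i$, and write $h=h_{k,i}$. Let $u$ be the cell's lower endpoint in that coordinate. Along this axis, the cell lies in two windows if $(u-z_j)\bmod mh\in\{0,\dots,h-1\}$, and in one window otherwise.

The power of two $T/h$ is coprime to $m-1$. So, modulo $mh$, the shifts are the numbers $\lfloor lmh/(m-1)\rfloor$ for $0\le l\le m-2$, in some order. They are cyclically at least $h$ apart. At most one shift therefore doubles the cell in coordinate $i$.

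If shift $j$ doubles the cell in $n_j$ coordinates, then $\sum_jn_j\le d$, and so $\sum_j(2^{n_j}-1)\le2^d$. Summing over cells gives

$$\sum_j\bigl(\text{charge under shift } j-|S_L|\bigr)\le2^d|S_L|,$$

and every term on the left is nonnegative.

Apply this to each of the $K$ regions with $S^i_L\ne\emptyset$, divide by $|S^i_L|$, and add. Some shift then gives every labeling charge at most

$$\Bigl(1+\frac{K2^d}{m-1}\Bigr)|S^i_L|.$$

Together with (6), this proves the lemma for large $m$. ∎

### C.2 Regions

Keep only the tiles that have an assigned target, together with their ancestors. This preserves all credits and cannot increase any charge. There remain at most $N(L+1)=O(N\log T)$ tiles, and sorting builds their forest in time $O(N\log^2T)$.

Testing whether a bitmap matches a target takes constant time. It suffices to test boxes whose faces lie on faces of pixels or of the target.

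Once a tile's bitmap is fixed, the subtrees of its children can be labeled independently. Dynamic programming therefore minimizes

$$\text{charge}+\lambda\cdot(\text{uncredited probability})$$

in time linear in the number of tiles and targets. Take the best shift and return the union of the bitmaps. Lemma S4 with $K=1$ and $\eta=\epsilon$ gives (2). This proves (a).

**Lemma S5.** *Fix $K$ and $\eta$. Given budgets $b_1,\dots,b_K\le2|V|$ and coefficients $a_1,\dots,a_K\ge0$, we can find in polynomial time regions $R^1\subseteq\dots\subseteq R^K$ with $|R^i|\le(1+\eta)b_i$ and*

$$\sum_ia_i\,\mu(R^i)\le\sum_ia_i\,\mu(S^i)$$

*for all nested regions $S^i$ with $|S^i|\le b_i$.*

*Proof.* Use $K$ nested bitmaps as the state of a tile. Also index each table by the $K$ integer charges accumulated in the subtree, which take $O(|V|^K)$ relevant values. Merge the children, and then the roots, one at a time.

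This minimizes the weighted uncredited probability subject to the $i$-th charge being at most $(1+\eta)b_i$. Take the best shift. By Lemma S4, every competing chain supplies a feasible labeling that is at least as good. ∎

For (b), apply Lemma S5 with $K=1$, $a_1=1$ and $\eta=\epsilon$ to each integer budget. Return the smallest resulting region with $\mu(R)\le1-q$.

### C.3 Viewing orders

Put $\eta=\epsilon/7$, $r=1+\eta$, $K=\lceil\eta^{-2}\rceil$ and $b_k=r^k$. Then $r^3\le1+\epsilon$ and $r^K\ge2$.

**Candidates.** We build one list for each integer $H\ge0$ with $b_H\le r\min(B,|V|)$ and each offset $o\in\{0,\dots,K-1\}$.

Divide $0,\dots,H$ into *phases*, starting a new phase at 0 and at each $k\equiv o\pmod K$. Let $\theta_k$ be $r$ times the sum of $b_k$ and the last budgets of all phases before the phase of $k$. Thus $\theta_0=r$, and for $k\ge1$,

$$\theta_k-\theta_{k-1}=r\bigl(\eta+\mathbf 1\{k\equiv o\}\bigr)\,b_{k-1}. \tag{7}$$

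Set $a_k=\theta_{k+1}-\theta_k$ for $k<H$, and $a_H=\lambda$. Apply Lemma S5 separately to each phase, obtaining regions $R^0,\dots,R^H$. The candidate $\pi$ lists these regions in turn, skipping repeated cells.

The algorithm returns the list with the least value of $t+\lambda\mu$ among these candidates and the empty list.

**Length.** Regions are nested within each phase, so $R^k$ has been watched completely by time $\theta_k$. The last indices of the earlier phases are $K$ apart, so their budgets sum to at most $2b_H$. Hence $|\pi|\le\theta_H\le3rb_H\le3r^2B\le4B$.

**Cost.** A target first matched by $R^k$ costs at most $\theta_k$, and every target costs at most $\theta_H$. Writing these bounds as sums of increments gives

$$t(\pi)+\lambda\mu(\pi)\le r+\sum_{k=0}^Ha_k\,\mu(R^k). \tag{8}$$

Let $\sigma$ be a nonempty list with $|\sigma|\le B$. Write $\sigma_u$ for its first $\min(\lfloor u\rfloor,|\sigma|)$ cells, so that

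$$t(\sigma)=\int_0^{|\sigma|}\mu(\sigma_u)\,du.$$

Take the least $H\ge0$ with $b_H\ge|\sigma|$, which is among the values tried. The prefixes $\sigma_{b_k}$ are feasible competitors in each phase. By Lemma S5, we may replace $R^k$ by $\sigma_{b_k}$ on the right side of (8).

By (7), the average of $a_k$ over the offsets is at most $r^2\eta b_k$ for $k<H$. Some offset therefore gives

$$t(\pi)+\lambda\mu(\pi)\le r+r^2\sum_{k<H}\eta b_k\,\mu(\sigma_{b_k})+\lambda\mu(\sigma).$$

The function $\mu(\sigma_u)$ is nonincreasing, and it equals 1 for $u<1$. Thus

$$\eta b_k\,\mu(\sigma_{b_k})\le r\int_{b_k/r}^{b_k}\mu(\sigma_u)\,du,\qquad r=r^2\int_0^{1/r}\mu(\sigma_u)\,du.$$

For $k<H$, these ranges of integration do not overlap and lie in $[0,|\sigma|]$. We conclude that $t(\pi)+\lambda\mu(\pi)\le r^3t(\sigma)+\lambda\mu(\sigma)$, which proves (c). ∎

## D. Proof of Proposition 4

Vertex cover is NP-hard on planar graphs of maximum degree three [17]. Such a graph can be drawn in polynomial time on a grid of polynomial size, with edges as internally disjoint grid paths [18].

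Let $p=\lceil1/(1-\tau)\rceil-1\ge1$. Since $\tau\ge1/2$, both $l=p+1$ and $l=p+2$ satisfy $1\le(1-\tau)l<2$. Hence $\lceil\tau l\rceil=l-1$. A $1\times l$ strip is therefore matched exactly when the region contains all its interior cells and at least one of its two end cells.

Scale the drawing by $p(p+1)$ and identify lattice points with cells. Each original grid edge can be cut into either $p+1$ steps of length $p$ or $p$ steps of length $p+1$. Choose the cuts so that every graph edge $e$ has an odd number $2k_e+1$ of steps.

Give positive probability to the strip of cells covered by each step. Also give positive probability to each interior cell of such a strip, as a $1\times1$ target.

A region matches all targets exactly when it contains all interior cells and a vertex cover of the subdivided graph. Subdividing an edge twice raises the minimum size of a vertex cover by exactly one. The minimum volume is thus the minimum vertex cover size of the original graph, plus $\sum_ek_e$, plus the number of interior cells. ∎

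## E. Proof of Theorem 1

Write $W_j=W(A_j)$ and $M_j=M(A_j)$. The rules $A_j$ do not depend on the calibration data.

**Coverage.** If $a<0$, the algorithm never misses, so assume $a\ge0$. The empirical miss rates of $A_{-1}$ and $A_{J+1}$ are exact. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ all other empirical miss rates are within $\gamma_n$ of their means. On this event,

$$\bar\alpha:=\alpha-2\gamma_n-1/n\ \le\ M(\hat A)\ \le\ \alpha-1/n. \tag{9}$$

The overall miss probability is therefore at most $\alpha$.

**From the model to the true distribution.** Put $G=(1+\epsilon)^2\Gamma^2$. We claim that for every rule $A$ and every $0\le j\le J$,

$$W_j+\lambda_jM_j\le G\,W(A)+\lambda_j\bigl(M(A)+\beta'\bigr). \tag{10}$$

Let $\pi$ be the plan computed at price $\lambda_j/\Gamma$, so that $A_j=\pi^+$. Expectations below are over the input and the randomness of $A$.

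*Full viewer.* Compare with $\sigma=A^+$. Assumption 3 and Lemma S2, applied in both directions, give

$$W_j\le\Gamma\,\mathbb E\,t(\pi),\qquad M_j\le\mathbb E\,\mu(\pi)+\beta,$$

$$\mathbb E\,t(\sigma)\le\Gamma W(A),\qquad\mathbb E\,\mu(\sigma)\le M(A)+\beta.$$

Multiplying (2) by $\Gamma$ and taking expectations proves (10).

*Stopping viewer.* Let $A'$ be $A$ truncated after $\lfloor\lambda_j/\epsilon\rfloor$ cells. Truncation causes a new miss only when $A$ costs more than $\lambda_j/\epsilon$. Hence

$$\lambda_jM(A')\le\lambda_jM(A)+\epsilon W(A).$$

Compare with $\sigma=(A')^+$, whose length is at most the cap $B=\Gamma\lambda_j/\epsilon$. On the event $\operatorname{IoU}(Y,Y')<\rho$, bound the cost of each plan by its length. This gives

$$W_j\le\Gamma\,\mathbb E\,t(\pi)+4\beta\Gamma B,\qquad M_j\le\mathbb E\,\mu(\pi)+\beta,$$

$$\mathbb E\,t(\sigma)\le\Gamma W(A)+\beta B,\qquad\mathbb E\,\mu(\sigma)\le M(A')+\beta.$$

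Now (2) yields

$$W_j+\lambda_jM_j\le\bigl((1+\epsilon)\Gamma^2+\epsilon\bigr)W(A)+\lambda_j\bigl(M(A)+2\beta+6\Gamma^2\beta/\epsilon\bigr),$$

which implies (10).

**Mixing two prices.** Let $M(A)\le\alpha'$. Then $M(A)+\beta'\le\bar\alpha-1/n$, and in particular $\bar\alpha\ge1/n$. We claim that

$$W_j+\lambda_j(M_j-\bar\alpha)\le G\,W(A)\qquad\text{for }-1\le j\le J+1. \tag{11}$$

There are three cases.

- For $0\le j\le J$, this follows from (10).
- For $j=-1$, every match costs at least one cell. So $\lambda_{-1}(1-\bar\alpha)\le1-M(A)\le W(A)$.
- For $j=J+1$, the left side is at most $|V|-\lambda_{J+1}/n\le0$.

Take the indices $j-1$ and $j$ selected by the algorithm. Divide each of their inequalities (11) by its price, and average with the mixture weights. The result is

$$\frac{W(\hat A)}{\lambda_j}+M(\hat A)-\bar\alpha\le\frac{G\,W(A)}{\lambda_{j-1}}.$$

By (9), $W(\hat A)\le(1+\epsilon)\,G\,W(A)$. Taking the infimum over $A$ proves the bound.

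Finally, $J=O(\epsilon^{-1}\log(n|V|))$, and enlargement and matching can be computed by enumerating the polynomially many integer boxes. Theorems 2 and 3 give the stated running times. ∎

## F. Proof of Theorem 5

We use the following published estimate.

**Solyanik's estimate** [15, 16]. *For a measurable set $S\subseteq\mathbb R^d$ of finite volume, let $H_\eta(S)$ be the union of all open axis-parallel boxes $s$ with $|s\cap S|>(1-\eta)|s|$. For every $\epsilon_0>0$ there is $\eta\in(0,1)$, depending only on $d$ and $\epsilon_0$, such that $|H_\eta(S)|\le(1+\epsilon_0)|S|$ for all such $S$.*

Choose $\epsilon_0$ with $(1+\epsilon_0)^3\le1+\epsilon$, and take the corresponding $\eta$. Choose an integer $m$ with $(1+2/(\tau m))^d\le1+\epsilon_0$.

Divide each side of a box $z$ into $m$ equal parts. Its *grid witnesses* $s_1(z),\dots,s_\nu(z)$ are the sub-boxes with faces on this subdivision and volume at least $\tau|z|$. Their number $\nu$ depends only on $d$, $\tau$ and $\epsilon$.

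**The procedure.**

1. Let $k_0=\lceil(1-\alpha+5\delta)n\rceil$. Among the first $n$ samples, choose $k_0$ samples and one grid witness for each. Do this so that their union $S$ has volume at most $1+\epsilon_0$ times that of any set matching $k_0$ of these samples.
2. Give a box $z$ score 0 if some grid witness $s$ of $z$ satisfies $|s\cap S|>(1-\eta)|s|$. Otherwise, its score is the least integer $j\ge1$ with $z\subseteq(-j,j)^d$.
3. Let $\hat\jmath$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest score among the other $n$ samples, or $\infty$ if this rank exceeds $n$.
4. Return $\hat S=H_\eta(S)\cup(-\hat\jmath,\hat\jmath)^d$, described by $S$, $\eta$ and $\hat\jmath$.

Step 1 is possible because rounding a witness out to a grid witness keeps it inside its $(1+2/(\tau m))$-fold dilate, so Lemma S1 applies. For $d=1$, use the algorithm for real endpoints in Section B and then round. In general, search the at most $(\nu+1)^n$ choices.

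**Part (a).** Every box with score at most $\hat\jmath$ is matched by $\hat S$. Given the first $n$ samples, the remaining scores and the test score are exchangeable. The test score is therefore at most $\hat\jmath$ with probability at least $1-\alpha$.

**Part (b).** Write $\operatorname{OPT}=\operatorname{OPT}_D(\alpha-6\delta)$. A feasible set matches with probability greater than $\delta$, so it matches some box of volume at least $v$. Hence $\operatorname{OPT}\ge\tau v$ and $\kappa\ge\tau$. Fix a feasible $S^\star$ with $|S^\star|\le(1+\epsilon_0)\operatorname{OPT}$.

Let $\psi$ equal 0 up to $1-\eta$, equal 1 from 1 onward, and be linear in between. For $f\in L^2(\mathbb R^d)$, define

$$g_f(z)=\max_{1\le l\le\nu}\psi\bigl(\langle f,\xi_l(z)\rangle\bigr),\qquad\xi_l(z)=\mathbf 1\{|z|\ge v\}\,\frac{\mathbf 1_{s_l(z)}}{|s_l(z)|}.$$

Note that $\|\xi_l(z)\|_2^2\le1/(\tau v)$, whatever the shape or position of $z$.

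We use four standard facts about Rademacher complexity $\mathfrak R_n$ [14]:

- Linear functionals of norm at most $a$, on vectors of norm at most $b$, have $\mathfrak R_n\le ab/\sqrt n$.
- Composition with an $L$-Lipschitz function multiplies $\mathfrak R_n$ by at most $L$.
- The complexity of a pointwise maximum of classes is at most the sum of their complexities.
- For a $[0,1]$-valued class, with probability at least $1-e^{-2nu^2}$, no empirical mean exceeds its expectation by more than $2\mathfrak R_n+u$.

The class $\{g_f:\|f\|_2^2\le2\operatorname{OPT}\}$ therefore has

$$\mathfrak R_n\le\frac\nu\eta\sqrt{\frac{2\kappa}{\tau n}}.$$

Take $C=32\nu^2/(\tau\eta^2)$. Then $n\ge C\kappa/\delta^2$ implies both $\mathfrak R_n\le\delta/4$ and $\delta n\ge1$.

By the fourth fact and Hoeffding's inequality, each of the following statements about the first $n$ samples fails with probability at most $e^{-n\delta^2/2}$:

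1. The set $S^\star$ matches at least $k_0$ samples.
2. At most $2\delta n$ samples have volume below $v$.
3. No empirical mean in the class exceeds its expectation by more than $\delta$.

Suppose all three hold. By the first, $|S|\le(1+\epsilon_0)^2\operatorname{OPT}\le2\operatorname{OPT}$. So $g=g_{\mathbf 1_S}$ belongs to the class.

The function $g$ equals 1 on every chosen sample of volume at least $v$. By the second statement, its empirical mean is at least $1-\alpha+3\delta$. By the third, $\mathbb E\,g(Z)\ge1-\alpha+2\delta$.

A box with $g(z)>0$ has score 0. So, except with probability at most $e^{-2n\delta^2}$, at least $(1-\alpha+\delta)n\ge(1-\alpha)(n+1)$ of the other samples have score 0. Then $\hat\jmath=0$, and Solyanik's estimate gives

$$|\hat S|=|H_\eta(S)|\le(1+\epsilon_0)^3\operatorname{OPT}\le(1+\epsilon)\operatorname{OPT}.$$

**Part (c).** Let the procedure use $n_0<(1-\alpha)k$ samples. Fix $U$ disjoint unit cubes, and draw $k$ cubes from them independently and uniformly. Let $D$ choose one of these $k$ draws uniformly. Then $\operatorname{OPT}_D(0)\le k$.

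The test sample uses the same draw as some observed sample with probability at most $n_0/k$. Otherwise, it is uniform over the $U$ cubes and independent of $\hat S$. The set $\hat S$ matches at most $|\hat S|/\tau$ of the cubes. Averaging the coverage guarantee over $D$ gives

$$1-\alpha\le\frac{n_0}{k}+\frac{\mathbb E|\hat S|}{\tau U}.$$

Some $D$ therefore has $\mathbb E|\hat S|\ge\tau U(1-\alpha-n_0/k)$. Let $U\to\infty$. ∎
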